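# A No Free Lunch Dichotomy and a Black-Box Complexity Trichotomy for Adversarial Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether black-box optimisation of two-player games has a free lunch depends on the solution concept, and so far solution concepts have been examined one at a time. This paper classifies all solution concepts of bounded size that ignore the names of strategies and keep their solution when other strategies are deleted. For any finite set of outcomes, we prove that the black-box complexity of such a concept on $n\times n$ games is $\Theta(n)$, $\Theta(n\log n)$ or $\Theta(n^2)$. All three cases occur, and one kind of obstruction, which we call a haystack, decides between them.

When the solution is a pair of pure strategies, the middle case disappears. Either No Free Lunch holds exactly on a class of needle games, or one algorithm beats blind search by a factor of order $n$ on every class closed under permutation. With arbitrary real payoffs, the alternative to exact No Free Lunch is still a polynomial saving. Finally, finding all Nash equilibria of a zero-sum game whose equilibria use a bounded number of strategies takes $\Theta(n)$ queries for any finite payoff set. With unbounded payoffs, it takes $\Theta(n\log n)$ queries once three strategies per player are allowed.

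## 1 Introduction

### 1.1 Solution Concepts and the No Free Lunch Theorem

In black-box adversarial optimisation, an algorithm faces an unknown game $g:\mathcal X\times\mathcal Y\to O$ and learns one outcome per query. It must find the strategies that a given solution concept declares optimal.

For a single objective, the No Free Lunch (NFL) theorem says that all algorithms perform equally well on a class closed under permutation (c.u.p.) [18, 21]. Games behave differently. Wolpert and Macready [22] found a free lunch for the maximin concept, and Service and Tauritz [19] proposed sorting solution concepts according to whether they have one.

Lehre and Lin [12] brought black-box complexity [8] to this setting. They asked whether every solution concept has a free lunch, and how the difficulty of finding an equilibrium can be characterised. For a unique pure Nash equilibrium of a zero-sum game, they gave a linear lower bound. They also gave an NFL statement for a relaxed cost, which stops once the row or the column of the equilibrium is touched. They left other solution concepts, mixed equilibria and multiple equilibria open.

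Their argument rests on two properties. Renaming strategies does not affect the solution, and the solution remains the unique solution when other strategies are deleted. Under the usual cost, these properties allow very different behaviour. A unique maximum entry has both and needs about $n^2/2$ queries. A strict saddle point has both and needs only $O(n)$ [4]. We therefore ask two questions about *all* concepts with these properties:

1. Which of them have a free lunch, and how large is it?
2. Which black-box complexities are possible, and what determines the complexity of a given concept?

### 1.2 Challenges and Technical Overview

The main difficulty is to obtain an algorithm from two axioms. The outcomes need not be ordered, and the concept need not have a finite description. We instead identify what a hard input must look like. In a *haystack*, the solution is hidden among random decoys, and each hidden strategy, viewed alone, is distributed exactly like its decoys.

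A second-moment argument shows that any haystack forces $\Omega(n\log n)$ queries. A haystack without randomness forces $\Omega(n^2)$. If there is none of the latter kind, Ramsey's theorem shows that reading a few rows and columns removes a constant fraction of the candidate solutions. This gives $O(n\log n)$.

Removing the logarithm is the hardest step, because halving the candidate solutions need not eliminate a single strategy. We track the square roots of the posterior probabilities of individual strategies. This potential yields a linear bound unless, at some point, no bounded set of queries is informative about any plausible strategy. In that event, a limit argument produces an infinite exchangeable game, from which we extract a haystack.

### 1.3 Contribution

Our main result, Theorem 4.1, answers Question 2 for every finite outcome set. The complexity is $\Theta(n)$, $\Theta(n\log n)$ or $\Theta(n^2)$, with an exact criterion for each case. Theorems 3.1 and 3.2 answer Question 1 for pure solutions, over arbitrary and finite outcome sets respectively. Theorem 3.3 shows that the trichotomy needs the outcome set to be finite.

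Theorem 4.2 applies these tools to mixed and multiple Nash equilibria. The best bounds we know of for equilibria using at most $k$ strategies were $\Omega(nk)$ and $O(nk^5\log^2 n)$ [13]. For fixed $k\ge 6$ we determine the exact order in $n$, and neither earlier bound is tight.

## 2 Preliminaries

### 2.1 Notation

A *game* is a map $g:\mathcal X\times\mathcal Y\to O$, where the sets of rows $\mathcal X$ and columns $\mathcal Y$ are finite and disjoint. Zero-sum games have $O\subseteq\mathbb R$, and general-sum games have $O\subseteq\mathbb R^2$. A *strategy* is a row or a column, and its *line* is the set of cells containing it. To *open* a strategy is to query its whole line. We write $g|U$ for the subgame on a set $U$ of strategies. Algorithms are adaptive and randomised, and never repeat a query.

### 2.2 Solution Concepts

Fix $k\geq 2$. A *candidate* is a set of at most $k$ strategies containing a row and a column.

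**Definition 1.** A *hereditary solution concept of order $k$* is a partial map $\mathrm{Sol}$ that assigns a candidate to each game in its domain and has two properties.

- **Anonymity.** Renaming rows and columns preserves the domain and renames the solution accordingly.
- **Heredity.** If $\mathrm{Sol}(g)\subseteq U$, then $g|U$ is in the domain and $\mathrm{Sol}(g|U)=\mathrm{Sol}(g)$.

A concept of order 2 is *pure*, and we identify its solution with a cell.

Let $\mathcal G_n$ be the set of $n\times n$ games in the domain, on a fixed set of strategies. We always assume that $\mathcal G_n\neq\emptyset$ for all large $n$. Any promise on the input that is preserved by renaming and by taking subgames can be built into the domain. Constants in asymptotic notation may depend on the concept.

A *structure-free prior* is a finitely supported distribution on $\mathcal G_n$ that is invariant under permutations of rows and of columns. The uniform distribution on a finite c.u.p. class is an example.

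Our main example is the *essential set* $\mathrm{Ess}(g)$ of a zero-sum game, in which the row player maximises. It consists of all strategies used by some Nash equilibrium. We use strict complementarity in the following form.

**Fact 1** ([5]). A set $S$ equals $\mathrm{Ess}(g)$ if and only if there are mixed strategies $p,q$, whose supports together form $S$, and a number $\omega$ such that
$$p^\top g\,e_y\ \ge\ \omega\ \ge\ e_x^\top g\,q\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y,$$
where the first inequality is tight exactly for $y\in S$ and the second exactly for $x\in S$.

This certificate remains valid in every subgame containing $S$. Hence the restriction $\mathrm{Ess}_k$ to games with $|\mathrm{Ess}(g)|\le k$ is a hereditary concept. Opening the essential set determines all equilibria with at most $kn$ further queries. The concept $\mathrm{Ess}_2$ is the strict saddle point, that is, a pure equilibrium that is the only equilibrium.

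## 3 A No Free Lunch Dichotomy for Pure Solution Concepts

For a pure concept, the *runtime* is the number of queries up to and including the query of the solution. Let $T(n)$ be the optimal worst-case expected runtime on $\mathcal G_n$. Blind search, which queries the cells in random order, has expected runtime $(n^2+1)/2$ on every game.

**Theorem 3.1.** *For every pure hereditary concept over an arbitrary outcome set, exactly one of the following holds.*

1. *For every $n$ there is a structure-free prior under which the runtime of every algorithm is uniform on $\{1,\dots,n^2\}$. In particular, $T(n)=(n^2+1)/2$.*
2. *$T(n)=O(n^{2-\varepsilon})$ for some $\varepsilon>0$.*

Thus any worst-case improvement on blind search, at a single size $n$, implies a polynomial improvement at all large sizes.

For finite outcome sets we obtain much more. A *needle game* has one outcome $d$ in every cell but one, which holds an outcome $e\ne d$.

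**Theorem 3.2.** *For every pure hereditary concept over a finite outcome set, exactly one of the following holds.*

1. *For some $d\neq e$, every needle game with these outcomes has its exceptional cell as solution. On this c.u.p. class, every algorithm has average runtime $(n^2+1)/2$.*
2. *One algorithm has expected runtime $O(n)$ on every game in $\mathcal G_n$. This is optimal up to a constant factor under every structure-free prior.*

The needle of traditional optimisation is therefore the only obstruction to a free lunch of the largest possible order. The difference between the two theorems cannot be removed.

**Theorem 3.3.** *For every $\alpha\in[1,2)$ there is a pure hereditary concept over a countable outcome set with $T(n)=\Theta(n^\alpha)$.*

All proofs are given in the appendix.

## 4 Black-Box Complexity of Hereditary Solution Concepts

### 4.1 The Black-Box Model and Haystacks

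A solution with more than two strategies cannot be hit by one query, so we ask the algorithm to name it.

**Definition 2.** The *black-box complexity* $Q(n)$ is the least $m$ such that some algorithm with at most $m$ queries outputs $\mathrm{Sol}(g)$ with probability at least $2/3$, for every $g\in\mathcal G_n$.

**Definition 3.** A *haystack* consists of the following data.

- A game $h$ with strategy set $S$.
- A nonempty set $P\subseteq S$ of *hidden* strategies. We write $K=S\setminus P$.
- For each $v\in P$, a discrete distribution $\rho_v$ on vectors of outcomes, indexed by the hidden strategies of the other player.

For every hidden row $a$ and hidden column $b$, the $b$-marginal of $\rho_a$ must equal the $a$-marginal of $\rho_b$. We call this common marginal $\pi_{ab}$.

The random game $H_N$ extends $h$ by $N$ *decoys* of each hidden strategy, with all the following draws independent.

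1. Against $K$, a decoy of $v$ has the same outcomes as $v$.
2. Against the hidden strategies of the other player, a decoy of $v$ has an outcome vector drawn from $\rho_v$.
3. The outcome between a decoy of $a$ and a decoy of $b$ is drawn from $\pi_{ab}$.

The concept *admits* the haystack if $\mathrm{Sol}(H_N)=S$ almost surely for every $N$. The haystack is *constant* if every $\pi_{ab}$ is a point mass.

An admitted haystack has both a hidden row and a hidden column. Otherwise a decoy would be an exact copy of its original, and exchanging the two would contradict anonymity.

### 4.2 The Trichotomy Theorem

**Theorem 4.1.** *For every hereditary solution concept over a finite outcome set,*
$$
Q(n)=\begin{cases}
\Theta(n)&\text{if it admits no haystack},\\
\Theta(n\log n)&\text{if it admits a haystack, but no constant one},\\
\Theta(n^2)&\text{if it admits a constant haystack}.
\end{cases}
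$$

*Proof sketch.* Lemmas 2 and 3 give the lower bounds. If there is no constant haystack, any sufficiently large family of candidates contains one that is refuted by opening the others (Lemma 4). Random sampling then gives $O(n\log n)$ (Lemma 5). If there is no haystack at all, a bounded number of queries always gives a constant amount of evidence about some plausible strategy (Lemmas 6 and 7). A potential argument turns this into $O(n)$ (Lemma 8). ∎

In particular, an algorithm with $o(n^2)$ queries implies one with $O(n\log n)$ queries, and an algorithm with $o(n\log n)$ queries implies a linear one.

### 4.3 Applications

#### 4.3.1 Mixed and Multiple Nash Equilibria

**Theorem 4.2.** *Fix $k$ and consider $\mathrm{Ess}_k$ with payoffs in $O\subseteq\mathbb R$.*

1. *If $O$ is finite, then $Q(n)=\Theta(n)$.*
2. *If $\mathbb Z\subseteq O$ and $k\ge6$, then $Q(n)=\Theta(n\log n)$. The lower bound holds for games with a unique equilibrium that uses three strategies per player.*

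With finitely many payoffs, taking expectations in a haystack gives a contradiction. With unbounded payoffs, a distribution without a mean escapes this argument.

#### 4.3.2 Parity Games of Outcomes

The middle case of Theorem 4.1 occurs with three outcomes. Let $O=\{0,1,*\}$. A game is in the domain of $\mathrm{Parity}$ if it satisfies three conditions:

- Its $*$-cells form exactly one $3\times3$ block.
- Every column outside the block has an even number of ones in the three rows of the block.
- Every row outside the block has an odd number of ones in the three columns of the block.

The solution consists of the six strategies of the block. These constraints are those of the Mermin–Peres magic square [14].

**Theorem 4.3.** *The concept $\mathrm{Parity}$ has $Q(n)=\Theta(n\log n)$.*

## 5 Further Related Work

### 5.1 Solution Concepts and Free Lunches

Heredity is a single-valued form of independence of irrelevant strategies [15]. Gap theorems in other settings include those for the sizes of hereditary graph classes [17] and for the quantum query complexity of regular languages [1].

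We do not use the NFL statement of [12]. Its induction discards one row and one column per query, and the statement does not cover algorithms that stay in a row. For $n=3$, sweeping the diagonal has average relaxed cost $14/9$, whereas sweeping one row has $5/3$. Under the usual runtime, the concept studied there falls under Case 2 of Theorem 3.2.

### 5.2 Query Complexity of Equilibria

Bienstock et al. [4] find a strict saddle point with $O(n)$ queries, and Dallant et al. [7] do so in linear randomised time. Auger et al. [3] use $O(k^{4k}n\log n)$ queries for binary games with a unique equilibrium of support size $k$. Maiti et al. [13] handle real payoffs and multiple equilibria, with the bounds quoted in Section 1.3. Unlike these works, we treat $k$ as a constant.

### 5.3 Proof Techniques

Lemma 5 uses random elimination in the spirit of [6, 13]. The conditional independence steps of Lemma 6 follow Aldous's treatment of exchangeable arrays [2]. Square-root potentials on posteriors appear in Bayesian regret analysis [11]. The counting in Theorem 3.1 is that of Kővári, Sós and Turán [10]. The proof of Theorem 4.2 uses a known phenomenon: without a mean, three marginal distributions do not determine the centre of a sum [16, 20].

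## 6 Conclusion and Discussion

Over a finite outcome set, anonymity and heredity leave three possible black-box complexities, and only two for pure solutions. To place a concept, it suffices to decide which haystacks it admits.

Our results have limitations. They count queries and do not bound computation time. The constant in the linear bound comes from compactness and is not explicit. Concepts that are not hereditary, such as maximin, are not covered. For $\mathrm{Ess}_k$ with real payoffs and $3\le k\le5$, we leave a gap between $\Omega(n)$ and $O(n\log n)$. It also remains open whether deterministic or memory-restricted algorithms obey a similar classification.

## Appendix A: Analytic Tools and Technical Lemmas

We use the following standard results.

- **Minimax principle** [23]. Fix a query budget. The best worst-case success probability of a randomised algorithm is at most the best deterministic success probability under any prior. If there are finitely many inputs, equality holds for some prior.
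- **Ramsey's theorem.** If the pairs of a sufficiently large set are coloured with a fixed number of colours, there is a monochromatic subset of any prescribed size.
- **Sunflower lemma** [9]. A sufficiently large family of distinct sets of size at most $k$ contains any prescribed number of sets whose pairwise intersections all equal one set, the *kernel*.
- **Additive drift.** If a nonnegative process starts at $\Phi$ and falls by at least $\Delta$ in conditional expectation at each step before a stopping time, that time has expectation at most $\Phi/\Delta$.
- **Hellinger bound.** Distributions $\nu,\nu'$ at total variation distance at least $\delta$ satisfy $\sum_z\sqrt{\nu(z)\nu'(z)}\le1-\delta^2/2$.
- **De Finetti's law of large numbers.** The averages of a bounded infinite exchangeable sequence converge almost surely.

**Lemma 1.** *Given a list of candidates that contains $\mathrm{Sol}(g)$, one can identify $\mathrm{Sol}(g)$ with at most $k^2$ queries per candidate.*

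*Proof.* For two distinct candidates $S,S'$, query $g|(S\cup S')$. At most one of them is the solution of this subgame, and we discard one that is not. By heredity, $\mathrm{Sol}(g)$ is never discarded. ∎

**Lemma 2.** *Under any structure-free prior, an algorithm with $m$ queries outputs the solution with probability at most $(m+k)/n$. For a pure concept, the expected runtime is at least $(n+1)/2$.*

*Proof.* It suffices to consider a uniformly random renaming of one game. Fix a row $a$ of its solution. Whenever the algorithm uses a new row name, in a query or in its output, the row behind that name is uniform among those not yet used. So $a$ is among the first $j$ rows used with probability at most $j/n$. Both claims follow. ∎

## Appendix B: Omitted Proofs

### B.1 Lower Bounds from Haystacks

**Lemma 3.** *Let a hereditary concept over an arbitrary outcome set admit a haystack. If the haystack is constant, then $Q(n)=\Omega(n^2)$. If every $\pi_{ab}$ has finite entropy, then $Q(n)=\Omega(n\log n)$.*

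*Proof.* Give the strategies in $K$ fixed positions. Divide the other rows and columns into blocks $B_v$, $v\in P$, each of size at least $\ell=\lfloor n/k\rfloor-1$. A *placement* $s$ chooses a position $s(v)\in B_v$ for each $v\in P$.

The hard input has a uniform placement, with $s(v)$ acting as $v$ and the rest of $B_v$ as its decoys. It is distributed as a renamed subgame of $H_n$, so its solution is $K\cup s(P)$. Call the cells $(s(a),s(b))$ *inner*.

Fix a deterministic algorithm with at most $m$ queries. Entries involving $K$ do not depend on the input, so we assume that it never queries them. At a cost of at most $k^2$ queries, included in $m$, it ends by querying all other cells spanned by its output. It can then succeed only by querying an inner cell.

Let $\Pr_s$ be the law of the input with placement $s$, except that inner cells are redrawn independently from the $\pi_{ab}$. This change does not affect the probability of querying an inner cell. Under $\Pr_0$, let all cells of all products $B_a\times B_b$ be independent with laws $\pi_{ab}$. Since $\Pr_0$ does not depend on $s$,
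$$\mathbb E_s\Pr\nolimits_0(\text{an inner cell of }s\text{ is queried})\le m/\ell^2.\tag{1}$$
For a constant haystack, $\Pr_s=\Pr_0$, and the first claim follows.

For the second claim, give an answer $o$ in $B_a\times B_b$ the *weight* $w=1+\log_2(1/\pi_{ab}(o))$. Under $\Pr_0$, each answer has expected weight at most some constant $c$. Set
$$t=\frac{\log_2n}{10(k+1)},\qquad R=2^{(k+1)t}=n^{1/10},$$
and suppose that $m\le t\ell/(8ck^2)$.

A line becomes *heavy* when the total weight of its answers exceeds $t$. Let $\tau_s$ be the first time at which an inner cell is queried or a line $s(v)$ becomes heavy. If neither happens, let $\tau_s$ be the end of the run. At most $kt+1$ queries up to and including $\tau_s$ lie on the lines of $s$. Call the run *good* for $s$ if each of their answers has weight at most $t$.

*Step 1: most runs are good.* Under $\Pr_s$, the entries on the lines of $s$ fall into groups: one vector per decoy, and the single inner cells. These groups are independent of each other and of all remaining entries. Thus each group is independent of the past when first touched, and
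$$\Pr\nolimits_s(\text{not good})\le(kt+1)\,k\max_{a,b}\pi_{ab}(w>t)=o(1).$$
The last equality holds because $w$ has finite mean.

*Step 2: stopping at an inner cell.* Let $M_s$ be the likelihood ratio of $\Pr_s$ to $\Pr_0$ for the answers up to $\tau_s$, multiplied by the indicator of a good run. A query off the lines of $s$ contributes the factor 1. A query on them contributes at most $2^w$. Hence $M_s\le R$. By (1), the probability of a good run that stops at an inner cell, averaged over $s$, is at most $Rm/\ell^2=o(1)$.

*Step 3: stopping at a heavy line.* Fix $v\in P$ and $i\in B_v$. If $s(v)=i$, the whole line $i$ has the same law under $\Pr_s$ and $\Pr_0$, because the marginals of the haystack agree.

Define $M'_s$ in the same way as $M_s$, but for the data consisting of the whole line $i$ followed by the answers up to $\tau_s$. Under $\Pr_0$, this is the final value of a nonnegative supermartingale that starts at 1 and is bounded by $R$. A query on line $i$ multiplies it by 0 or 1. A query off the lines of $s$ leaves it unchanged.

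Take two placements with $s(v)=s'(v)=i$. Say that they *interact* if they share another position, or if the algorithm queries a cell $(s(a),s'(b))$ or $(s'(a),s(b))$ with $a,b\ne v$. Suppose that they share no other position. Until such a cell is queried, each query off line $i$ changes at most one of the two processes. The next query is determined by the past, so their product, stopped just before such a query, is a supermartingale. Therefore
$$\mathbb E_0\big[M'_sM'_{s'}\mathbf 1\{\text{no interaction}\}\big]\le1 .$$
On any fixed run, independent uniform placements with $s(v)=s'(v)=i$ interact with probability at most $k/\ell+2m/\ell^2$. Let $\Lambda_i$ be the average of $M'_s$ over placements with $s(v)=i$. For large $n$,
$$\mathbb E_0\Lambda_i^2\le1+R^2(k/\ell+2m/\ell^2)\le2 .$$
Under $\Pr_0$, the expected number of heavy lines in $B_v$ is at most $cm/t$. By Cauchy–Schwarz, with $i$ uniform in $B_v$,
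$$\mathbb E_s\Pr\nolimits_s(\text{good, }s(v)\text{ heavy at }\tau_s)\le\mathbb E_i\mathbb E_0\big[\Lambda_i\mathbf 1\{i\text{ ends heavy}\}\big]\le\sqrt{\frac{2cm}{t\ell}}\le\frac1{2k}.$$

Summing over $v$ and adding Steps 1 and 2 bounds the success probability by $1/2+o(1)$. Since $t\ell=\Theta(n\log n)$, the minimax principle completes the proof. ∎

### B.2 The Upper Bound without Constant Haystacks

Fix a game $g$. A candidate $S$ *survives* a set $U$ of strategies if some game on $S\cup U$ has solution $S$ and agrees with $g$ in every cell whose row or column lies in $U$. Opening $U$ determines which candidates survive it. By heredity, $\mathrm{Sol}(g)$ survives every set, and a candidate that survives $U$ survives every subset of $U$.

Consider the following property of a concept, for an integer $L\ge2$.

> $(\star_L)$ In every game, among any $L$ distinct candidates, at least one does not survive the union of the others.

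**Lemma 4.** *If $O$ is finite and no constant haystack is admitted, then $(\star_L)$ holds for some $L$.*

*Proof.* Suppose that there are arbitrarily large families in which each candidate survives the union of the others. This property passes to subfamilies. Fix $N$, and take a sufficiently large such family in a game $g$.

By pigeonholing and the sunflower lemma, pass to candidates $S_i$ that have equally many rows, equally many columns and a kernel $K$. The sets $S_i\setminus K$ are disjoint and nonempty. Write them as $\{v_i:v\in P\}$, where each $v\in P$ consistently indexes a row or a column.

By pigeonholing again, assume that the outcomes of $v_i$ against $K$ do not depend on $i$. Colour each pair $i<j$ by the array $(g(a_i,b_j))_{a,b}$. Ramsey's theorem leaves $2N+1$ candidates, which we renumber in order, with
$$g(a_i,b_j)=d_{ab}\qquad\text{for all }i<j.$$

Let $m=N+1$, and take a game witnessing that $S_m$ survives the union of the others. Restrict it to $S_m$, the rows $a_i$ with $i<m$, and the columns $b_j$ with $j>m$. The result has solution $S_m$. It is the game $H_N$ of a constant haystack, with $\pi_{ab}$ concentrated on $d_{ab}$.

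Up to renaming, there are finitely many constant haystacks on at most $k$ strategies. One of them therefore occurs for infinitely many $N$. By heredity it is admitted, a contradiction. ∎

**Lemma 5.** *Over any outcome set, $(\star_L)$ implies $Q(n)=O(n\log n)$.*

*Proof.* Start with the list of all candidates, of which there are at most $(2n)^k$. While the list has size $z\ge L$, choose $L-1$ distinct members uniformly at random. Open their union and delete all candidates that do not survive it. This round costs at most $Lkn$ queries.

By $(\star_L)$ and symmetry, a further uniformly chosen member is deleted with probability at least $1/L$. So the expected number of deletions is at least $(z-L+1)/L\ge z/L^2$. After $\lceil L^2\ln(3(2n)^k)\rceil$ rounds, the list has fewer than $L$ members with probability at least $2/3$. Apply Lemma 1. ∎

### B.3 The Upper Bound without Haystacks

In this subsection $O$ is finite. Let $h$ be a game on a set $S$ of at most $k$ strategies, let $\emptyset\ne P\subseteq S$, and let $K=S\setminus P$.

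**Lemma 6.** *Let $G$ be a random infinite game on $S$ together with a sequence of decoys of each $v\in P$. Assume the following.*

- *(P1) The law of $G$ is invariant under finite permutations of the decoys of any $v$.*
- *(P2) Almost surely, $G|S=h$, each decoy of $v$ agrees with $v$ against $K$, and each finite subgame containing $S$ has solution $S$.*
- *(P3) For each $v\in P$, the law of the subgame on the decoys is unchanged when one decoy of $v$ is replaced by $v$.*

*Then the concept admits a haystack.*

*Proof.* Split the decoys of each $v$ into two infinite sets, called *reference* and *fresh*. Let $\Gamma$ be the subgame on the reference decoys. For a hidden or fresh strategy $u$, its *profile* $\varphi(u)$ lists its outcomes against the reference decoys. Let $\mathcal F$ be the $\sigma$-field generated by $\Gamma$ and all profiles. Every statement below about rows has a symmetric version for columns.

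*Step 1: a fresh row.* Let $x$ be a fresh decoy of $a$, and let $J$ be any set of columns. We claim that
$$G(x,J)\text{ is independent of all other rows, given the reference rows restricted to }J.\tag{2}$$
Let $f$ depend on finitely many coordinates in $J$. The averages of $f(G(x',J))$ over reference decoys $x'$ of $a$ converge to a limit $\bar f$. This limit is a function of the reference rows restricted to $J$.

Let $Z$ depend on finitely many entries outside row $x$. By (P1), $\mathbb E[Zf(G(x,J))]=\mathbb E[Zf(G(x',J))]$ for all but finitely many $x'$. Hence this number equals $\mathbb E[Z\bar f]$. So $\bar f$ is the conditional expectation of $f(G(x,J))$ given all other rows, which proves (2).

*Step 2: the profiles.* Take $J$ in (2) to be the reference columns. All profiles other than $\varphi(x)$ lie in other rows, so $\varphi(x)$ is independent of them given $\Gamma$. Thus, given $\Gamma$, the individual fresh profiles and the tuple $(\varphi(v))_{v\in P}$ are mutually independent. By (P3), $\varphi(v)$ has the same conditional law as the profile of a fresh decoy of $v$.

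*Step 3: single entries.* For fresh decoys $x$ of $a$ and $y$ of $b$, fix a version $W_{ab}(\varphi(x),\varphi(y))$ of the conditional law of $G(x,y)$ given $\Gamma,\varphi(x),\varphi(y)$. We suppress its dependence on $\Gamma$. By (P1), the same function serves for all such pairs. By (P3), it also serves when exactly one of $x,y$ is replaced by its hidden original.

Let $x$ be fresh, and let $y$ be fresh or hidden. Apply (2) with $J$ consisting of $y$ and the reference columns. This gives
$$\mathrm{Law}\big(G(x,y)\mid\varphi(x),\text{ all other rows}\big)=W_{ab}(\varphi(x),\varphi(y)).\tag{3}$$
By the tower property, this is also the law of $G(x,y)$ given $\mathcal F$.

*Step 4: conditional independence.* Let $x$ and $y$ both be fresh, and apply (2) with $J$ equal to all columns. Conditioning $G(x,y)$ on all other entries is then equivalent to conditioning it on the reference rows and the rest of row $x$. These data determine $\Gamma,\varphi(x),\varphi(y)$, and they are determined by $\varphi(y)$ and the columns other than $y$. The column version of (3) therefore yields
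$$\mathrm{Law}\big(G(x,y)\mid\text{all other entries}\big)=W_{ab}(\varphi(x),\varphi(y)).\tag{4}$$

For a fresh strategy $u$, let $r(u)$ be its vector of outcomes against the hidden strategies of the other player. Apply (2) with $J$ consisting of the reference and hidden columns. It shows that the law of $r(x)$, given $\varphi(x)$ and all other rows, is $\mathcal F$-measurable. Every other vector $r(u)$ lies in those other rows.

Together with (4), this proves that, given $\mathcal F$, all vectors $r(u)$ and all entries between fresh decoys are mutually independent. By (3), each coordinate of $r(u)$ has conditional law given by the corresponding $W_{ab}$.

*Step 5: matching the marginals.* Fix $N$. Let the *colour* of a distribution on $O$ record its support and its probabilities rounded down to multiples of $1/N$. Select $M=N2^{|O|^k}$ fresh decoys of each hidden strategy.

Let $E\in\mathcal F$ be the event that, for each hidden pair $(a,b)$, all the distributions $W_{ab}(\varphi(x),\varphi(y))$ have the same colour. Here $x$ ranges over $a$ and its selected decoys, $y$ ranges over $b$ and its selected decoys, and $(x,y)\ne(a,b)$. We claim that $\Pr(E)>0$.

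Given $\Gamma$, draw independent copies $z_1,z_2,\dots$ of the tuple $(\varphi(v))_{v\in P}$. Colour each pair $i<j$ by the array of colours of $W_{ab}(z_i(a),z_j(b))$. By Ramsey's theorem, a sufficiently long initial segment contains $2kM+1$ monochromatic indices. All increasing subsequences of this length have the same law. So the first $2kM+1$ indices are monochromatic with positive probability.

Let $m=kM+1$. Assign distinct indices below $m$ to the selected rows, and distinct indices in $\{m+1,\dots,2kM+1\}$ to the selected columns. Give a decoy of $v$ with index $i$ the profile $z_i(v)$, and give the hidden strategies the profiles $z_m$. By Step 2, these profiles have the same joint law with $\Gamma$ as the actual profiles. On the monochromatic event, they satisfy the condition defining $E$. This proves the claim.

*Step 6: the haystack.* Fix a point of $E$ outside the null sets on which Step 4 or the conditional form of (P2) fails. We work with the conditional law given $\mathcal F$ at this point. Let $D_{ab}$ be the support recorded in the common colour for $(a,b)$. For each $v$, keep $N$ selected decoys whose vectors $r(u)$ have the same support $A_v$. This is possible by the choice of $M$.

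By independence, every choice of vectors from the sets $A_v$ and of entries from the sets $D_{ab}$ has positive conditional probability. By (P2), every resulting game with $N$ decoys per hidden strategy has solution $S$.

Let $\rho_v$ be the law of $r(u)$ for one kept decoy $u$ of $v$. The $b$-marginal of $\rho_a$ and the $a$-marginal of $\rho_b$ have the same colour. They are therefore supported on $D_{ab}$, and they differ by at most $1/N$ at each outcome.

Finally, let $N\to\infty$ along a subsequence on which the sets $A_v,D_{ab}$ are fixed and the distributions $\rho_v$ converge. The limits have equal marginals, so they define a haystack. Their supports lie in the sets $A_v$, and those of their marginals lie in the sets $D_{ab}$. By heredity, this haystack is admitted. ∎

**Lemma 7.** *If no haystack is admitted, there is a $\delta>0$ such that the following holds for all $n$, $h$ and $P$.*

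*Let $(g,s)$ be random, where $g\in\mathcal G_n$ and $s$ is a renaming of $h$ onto $g|\mathrm{Sol}(g)$. Suppose that, for each $u\in K$, the position $s(u)$ and the entries of its line are deterministic. Write $\mu_v(i)=\Pr(s(v)=i)$, and suppose that $\mu_v(i)<\delta$ for all $v\in P$ and all $i$.*

*Then there are $v\in P$, a position $i$ with $\mu_v(i)\ge\delta/n$, and at most $1/\delta$ cells whose joint law changes by at least $\delta$ in total variation on conditioning on $s(v)=i$.*

*Proof.* Otherwise there are counterexamples with $\delta\to0$. Passing to a subsequence, we may fix $h$ and $P$.

In each counterexample, draw an infinite sequence of positions from each $\mu_v$, $v\in P$. All draws are independent of each other and of $(g,s)$. Regard these positions as decoys of $v$. Reading $g$ at them and at $s(S)$ gives a random infinite game. Since $O$ is finite, a subsequence of these games converges in distribution to a game $G$. We verify the hypotheses of Lemma 6, which gives a contradiction.

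Property (P1) holds before the limit.

For (P2), if $\mu_v(i)>0$, then position $i$ has the outcomes of $v$ against $K$, because those entries are deterministic. Any fixed finite set of decoys occupies distinct positions outside $s(S)$ with probability $1-O(\delta)$. In that case, the subgame on these decoys and $S$ has solution $S$ by heredity and anonymity. These events depend on finitely many entries, so their probabilities pass to the limit.

For (P3), fix a finite set $D$ of decoys and condition on their positions. This does not change the law of $(g,s)$. Let $Z_i$ list the entries of $g$ within $D$ and between position $i$ and $D$. The subgames obtained by adding to $D$ either $v$ or a new decoy of $v$ have the respective laws
$$\sum_i\mu_v(i)\,\mathrm{Law}(Z_i\mid s(v)=i)\qquad\text{and}\qquad\sum_i\mu_v(i)\,\mathrm{Law}(Z_i).$$
Once $(|D|+1)^2\le1/\delta$, the two laws in each term with $\mu_v(i)\ge\delta/n$ are within distance $\delta$. The other terms have total mass at most $\delta$. So the mixtures are within distance $2\delta$, and (P3) holds in the limit. ∎

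**Lemma 8.** *If no haystack is admitted, then $Q(n)=O(n)$.*

*Proof.* Fix a prior on $\mathcal G_n$. Up to renaming, the subgame $g|\mathrm{Sol}(g)$ takes at most a constant number $C$ of values. Condition on the most likely value $h$, and fix a renaming $s$ of $h$ onto this subgame for each remaining input.

The algorithm maintains the posterior law of $(g,s)$ and starts with $P=S$. While $P$ is nonempty, it runs the following phase.

1. While all $\mu_v(i)$ with $v\in P$ are below $\delta$, query the cells supplied by Lemma 7 and update the posterior. We call this a *test*.
2. Choose $v\in P$ and $i$ with $\mu_v(i)\ge\delta$. Guess that $s(v)=i$, and open $i$. Condition the posterior on the guess and the answers, and remove $v$ from $P$.

It outputs the guessed positions, and it gives up if it sees an answer of posterior probability zero. Step 2 maintains the hypothesis of Lemma 7 on $K$.

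To bound the length of a phase, consider the potential
$$\Phi=\sum_{v\in P}\sum_i\sqrt{\mu_v(i)}\le k\sqrt n .$$
By Jensen's inequality, no term increases in expectation during a test. Let $(v,i)$ be the pair supplied by Lemma 7. Let $\nu$ be the law of the answers, and let $\nu'$ be their law given $s(v)=i$. By Bayes' rule and the Hellinger bound, the updated probability satisfies
$$\mathbb E\sqrt{\mu'_v(i)}=\sqrt{\mu_v(i)}\sum_z\sqrt{\nu(z)\nu'(z)}\le(1-\delta^2/2)\sqrt{\mu_v(i)} .$$
Thus $\Phi$ falls by at least $\delta^{5/2}/(2\sqrt n)$ in expectation. By additive drift, a phase has at most $2k\delta^{-5/2}n$ tests in expectation. The algorithm gives up if a phase exceeds twice this number, so it always makes $O(n)$ queries.

Given that all earlier guesses are correct, the maintained posterior is the true conditional law. The phase then reaches Step 2 with probability at least $1/2$, and its guess is correct with probability at least $\delta$. So the success probability under the original prior is at least $\gamma=(\delta/2)^k/C$.

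By the minimax principle, one randomised algorithm with $O(n)$ queries succeeds with probability at least $\gamma$ on every input. Run it $\lceil2/\gamma\rceil$ times and apply Lemma 1 to the outputs. ∎

**Proof of Theorem 4.1.** In the first case, use Lemmas 2 and 8. In the second, use Lemmas 3, 4 and 5. In the third, use Lemma 3 and the trivial bound $Q(n)\le n^2$. ∎

### B.4 Proofs for Section 3

**Proof of Theorem 3.1.** Call a cell of a game *plantable* if some outcome can be put in that cell to make it the solution.

Suppose that, for every $n$, some $n\times n$ game has only plantable cells. Plant a uniformly chosen cell and rename the strategies uniformly at random. This gives a structure-free prior. Given the renaming and its own random bits, an algorithm follows a fixed order of cells until it queries the planted one. Its runtime is therefore uniform on $\{1,\dots,n^2\}$, and blind search attains the resulting lower bound.

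Otherwise there is a $t$ such that every $t\times t$ game has a cell that is not plantable. Set $\varepsilon=1/(t^2+1)$. Maintain a set $A$ of cells, initially all of them.

In each round, open independent uniform rows $x_1,\dots,x_{t-1}$ and columns $y_1,\dots,y_{t-1}$. Delete each cell $(x_t,y_t)$ that completes them to a $t\times t$ subgame in which it is not plantable. All other entries of that subgame are known, so this needs no further queries. By heredity, the solution is never deleted.

Suppose that $|A|\ge n^{2-\varepsilon}$. By two applications of Jensen's inequality, at least $n^{2t-\varepsilon t^2}=n^{2t-1+\varepsilon}$ tuples $(x_1,\dots,x_t,y_1,\dots,y_t)$ span only cells of $A$. At most $t^2n^{2t-1}$ tuples repeat a strategy, so for large $n$ at least half of the former do not. By symmetry, in at least a $1/t^2$ fraction of these, the cell $(x_t,y_t)$ is not plantable.

A round therefore deletes at least $n^{1+\varepsilon}/(2t^2)$ cells in expectation. By additive drift, $|A|<n^{2-\varepsilon}$ after $O(n^{1-\varepsilon})$ expected rounds, each costing $O(n)$ queries. Querying the remaining cells of $A$ gives $T(n)=O(n^{2-\varepsilon})$. ∎

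**Proof of Theorem 3.2.** Suppose that a haystack is admitted. Since it has a hidden row and a hidden column, $P=S=\{a,b\}$. Choose $d$ in the support of $\pi_{ab}$, and let $e=h(a,b)$. For every $N$, with positive probability, all entries of $H_N$ outside $(a,b)$ equal $d$. Anonymity forces $e\ne d$, and heredity shows that all these needle games have the exceptional cell as solution. The runtime is uniform, as in the previous proof.

If no haystack is admitted, then $Q(n)=O(n)$ by Lemma 8. Repeatedly run that algorithm and query its output, answering repeated queries from memory. This gives $T(n)\le\frac32(Q(n)+1)$. Lemma 2 gives optimality. ∎

**Proof of Theorem 3.3.** Consider a random $N\times N$ bipartite graph with edge probability $N^{\alpha-2}$. For a large constant $C=C(\alpha)$, the probability that some $m\times m$ subgraph has at least $Cm^\alpha$ edges is at most
$$\Big(\frac{\mathrm eN}{m}\Big)^{2m}\Big(\frac{\mathrm e}{C}\Big(\frac mN\Big)^{2-\alpha}\Big)^{Cm^\alpha}\le5^{-m}.$$
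So, for each large $N$, there is a graph $F_N$ with at least $N^\alpha/2$ edges and no such subgraph for any $m$. Let $F$ be the disjoint union of these graphs. Every $n\times n$ subgraph of $F$ has at most $C(2n)^\alpha$ edges.

The domain consists of the following games. Label the rows and columns by distinct vertices from the two sides of $F$. Each cell holds its pair of labels, except for one cell whose labels form an edge. That cell holds $*$ and is the solution. This is a pure hereditary concept.

Querying the diagonal either hits the solution or reveals all labels. Querying all edges then gives runtime $O(n^\alpha)$. Conversely, fix the labels of $F_n$ and choose the solution uniformly among its edges. This forces expected runtime at least $n^\alpha/4$. ∎

### B.5 Proofs for Section 4.3

**Proof of Theorem 4.2.** For Part 1, we show that no haystack is admitted, so that Theorem 4.1 applies.

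Suppose that one is admitted. Take a realisation of some $H_N$ that has positive probability and in which, for each $v$, every vector in the support of $\rho_v$ occurs among the decoys of $v$. Let $(p,q,\omega)$ be its certificate from Fact 1. Obtain $\bar h$ from $h$ by replacing each entry between hidden strategies $a,b$ with the mean of $\pi_{ab}$.

The strategy $p$ earns more than $\omega$ against every decoy column. Averaging over $\rho_b$ gives $p^\top\bar h\,e_b>\omega$ for every hidden column $b$. Equality holds for the columns in $K$. Since $q$ gives positive weight to a hidden column, $p^\top\bar h\,q>\omega$. The same argument for rows gives $p^\top\bar h\,q<\omega$, a contradiction.

For the upper bound in Part 2, we verify $(\star_2)$ and apply Lemma 5. Suppose that $S$ and $S'$ survive each other in $g$. Let $(p,q,\omega)$ and $(p',q',\omega')$ be certificates for the two witnessing games. The first witness agrees with $g$ on the lines of $S'$, so
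$$p^\top g\,q'\ge\omega\ge p'^\top g\,q,$$
with equality throughout only if $S'\subseteq S$. The second witness gives the reverse inequality between the outer terms, with equality only if $S\subseteq S'$. Hence $S=S'$.

For the lower bound, let $h$ be rock–paper–scissors with payoffs $0,\pm1$, and hide all six strategies. Define a random triple $Z$ as follows.

- With probability $1/4$, let $Z=(1,1,1)$.
- For each $j\ge0$, with probability $\frac38\,2^{-j}$, let $Z$ be a uniformly random ordering of $(3^{j+1},-3^j,-3^j)$.

The coordinates of $Z$ always have a positive sum. Each coordinate has the symmetric law $\pi(3^j)=\pi(-3^j)=2^{-j-2}$, $j\ge 0$, which has finite entropy.

Let $\rho_b$ be the law of $Z$ for each column $b$, and let $\rho_a$ be the law of $-Z$ for each row $a$. The marginals agree, so this is a haystack. The uniform strategies on $h$ and the value $\omega=0$ satisfy Fact 1 in every realisation of $H_N$, so the haystack is admitted. Every equilibrium of $H_N$ is then an equilibrium of $h$, and hence is unique. Lemma 3 gives $Q(n)=\Omega(n\log n)$. ∎

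**Proof of Theorem 4.3.** Hide all six strategies of the block. Let $\rho_b$ be uniform on the even vectors in $\{0,1\}^3$ for each column $b$. Let $\rho_a$ be uniform on the odd vectors for each row $a$. All marginals are uniform, so this is an admitted haystack.

Suppose that a constant haystack is admitted. Its set $K$ is empty, since a strategy in $K$ would have outcome $*$ against some decoy. The values of the point masses $\pi_{ab}$ therefore form a binary $3\times3$ matrix with even column sums and odd row sums. The sum of its entries would be both even and odd. So the middle case of Theorem 4.1 applies. ∎
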